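# A short proof of asymptotic normality for bias-corrected GEE in single-index models with clustered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the bias-corrected generalized estimating equations of Lai, Wang and Lian (2012) have a $\sqrt n$-consistent solution, and that every such solution is asymptotically normal. Given the covariates, the estimating function is a quadratic polynomial in the errors, and one variance inequality controls it uniformly in the parameter and the initial estimator. The oracle property of the smooth-threshold estimator follows. The theorem is false under its printed conditions alone. We therefore add three conditions, and show by counterexamples that none of them can be deleted.

**Keywords and phrases:** Clustered data; Generalized estimating equation; Local linear smoother; Oracle property; Single-index model.

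## 1 Introduction

When responses come in correlated groups and depend on many covariates, a single index keeps nonparametric regression one-dimensional. The model is

$$Y_{ij}=g(X_{ij}^\top\beta_0)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i,\tag{1.1}$$

with an unknown link $g$ and an unknown unit vector $\beta_0\in\mathbb R^p$. The clusters are independent and their sizes $m_i$ are bounded. Given the covariates, the errors of cluster $i$ have mean zero and a nonrandom covariance matrix $\Sigma_i$.

Lai, Wang and Lian (2012), hereafter LWL, estimate $\beta_0$ by generalized estimating equations (GEE) with centered covariates, a bias correction due to Zhu and Xue (2006) and Li et al. (2010). Their proof splits the estimating function into five terms, two of which are split again. It refers to four lemmas of Li et al. (2010) for the remainders and to Wang et al. (2010) for existence. Li, Lai and Lian (2015) and Chen et al. (2015) treat partially linear extensions, with proofs or auxiliary lemmas in supplements.

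The proof given here uses two short lemmas. We regard each entry of a smoother matrix as a Lipschitz function of the local parameter, in a norm under which products are bounded as for numbers. Row sums and one variance inequality then replace both parameters by $\beta_0$ inside all the smoothers. We need no uniform convergence rates for $\hat g$ or $\hat g'$, and no truncation or chaining. The outside results used are the inequalities of Hoeffding and Morrey, Brouwer's theorem and the central limit theorem.

The estimator and the conclusion are those of LWL, but the hypotheses need repair. Under their conditions C1–C7 alone, a $\sqrt n$-consistent solution need not exist. We add conditions C8–C10, discussed in Remark 1.

The individual tools are known. Calculation with smoother matrices follows Speckman (1988). The martingale inequality in Lemma 1 expresses the 2-smoothness of $L^q$ (see Pinelis, 1994), and Zinn (1977) used the related type 2 property for Lipschitz processes. Bounding a random field through a Sobolev norm is standard. The fixed point argument goes back to Aitchison and Silvey (1958).

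Section 2 states the main theorem and Section 3 the oracle property. Section 4 gives the counterexamples. Conditions and proofs are in the Appendix.

## 2 Bias-corrected GEE estimation

Suppose $\beta_{0r}>0$. Let $\theta$ be $\beta$ with its $r$th coordinate removed, so that $\beta=\beta(\theta)$ has $r$th coordinate $(1-|\theta|^2)^{1/2}$. Put $J_\theta=\partial\beta/\partial\theta$ and $J=J_{\theta_0}$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

Label the $N=\sum_i m_i$ observations by $a,b$, and stack them into $Y,\varepsilon\in\mathbb R^N$ and the $N\times p$ matrix $X$. For prespecified working covariances $R_i$, let $P=\operatorname{diag}(R_1^{-1},\dots,R_n^{-1})$. Let $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_n)$.

For a kernel $K$ and a bandwidth $h$, set

$$z_{ab}=\frac{(X_b-X_a)^\top\beta}{h},\qquad s_{la}=\frac1{nh}\sum_b z_{ab}^lK(z_{ab}).$$

The local linear estimates of $g$ and $g'$ at the points $X_a^\top\beta$ are $S_\beta Y$ and $D_\beta Y$, where

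$$S_{ab}=\frac{K(z_{ab})(s_{2a}-s_{1a}z_{ab})}{nh(s_{0a}s_{2a}-s_{1a}^2)},\qquad hD_{ab}=\frac{K(z_{ab})(s_{0a}z_{ab}-s_{1a})}{nh(s_{0a}s_{2a}-s_{1a}^2)}.\tag{2.1}$$

These weights reproduce linear functions:

$$\sum_bS_{ab}=h\sum_bD_{ab}z_{ab}=1,\qquad \sum_bS_{ab}z_{ab}=\sum_bD_{ab}=0.\tag{2.2}$$

Given an initial estimator $\tilde\beta$, the bias-corrected GEE of LWL is

$$Q(\theta,\tilde\beta):=J_\theta^\top\Psi(\beta(\theta),\tilde\beta)=0,\tag{2.3}$$

where

$$\Psi(\beta,\tilde\beta)=\{(I-S_{\tilde\beta})X\}^\top\operatorname{diag}(D_\beta Y)\,P\,(I-S_\beta)Y.$$

Write $U_a=X_a^\top\beta_0$ and $\Gamma=\operatorname{diag}\{g'(U_a)\}$. Let $\xi$ have rows $\{X_a-E(X_a\mid U_a)\}^\top$, and put $Z=\Gamma\xi J$.

**Theorem 1.** *Assume C1–C10 of the Appendix and $\tilde\beta-\beta_0=O_p(n^{-1/2})$. Then*

$$\lim_{C\to\infty}\liminf_{n\to\infty}\Pr\{(2.3)\text{ has a solution with }|\beta-\beta_0|\le Cn^{-1/2}\}=1.$$

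*Every $\sqrt n$-consistent sequence of solutions $\hat\beta_*$ satisfies*

$$\sqrt n(\hat\beta_*-\beta_0)=JV^{-1}n^{-1/2}Z^\top P\varepsilon+o_p(1)\xrightarrow{d}N(0,JV^{-1}\Omega V^{-1}J^\top),$$

*with $V$ and $\Omega$ as in C7.*

**Remark 1.** Two of the added conditions correspond to steps that LWL take without a stated hypothesis. They identify conditioning on one index with conditioning on all indices of its cluster, and estimate the result by one pooled smoother. Condition C8 says that this identification is valid. They also differentiate the smoothers in $\beta$, and C9 supplies regularity of $K$ for this purpose.

The third condition concerns a product of two smoothing biases. Condition C10 is automatic when $nh^6\to0$, as for $h\asymp n^{-1/5}$. Chen et al. (2015) also impose that restriction. If $E(X_a\mid U_a=\cdot)$ is twice continuously differentiable and $K$ has a third moment, the whole range $nh^3\to\infty$, $nh^8\to0$ of LWL is covered.

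**Remark 2.** We do not claim that C8–C10 are the weakest possible repairs. The main expansion (A.6) uses neither C8 nor C10, and so also describes the estimating function when they fail.

## 3 Variable selection and the oracle property

Let $A_0=\{j:\beta_{0j}\ne0\}$, so that $r\in A_0$. Following Ueki (2009), LWL select variables by solving

$$(1-\Delta_j)Q_j(\theta,\tilde\beta)+\Delta_j\theta_j=0,\qquad \Delta_j=\min\{1,\lambda/|\tilde\beta_j|^{1+\gamma}\},\qquad j\ne r.\tag{3.1}$$

**Theorem 2.** *Assume the conditions of Theorem 1, and let $\gamma>0$, $n^{1/2}\lambda\to0$ and $n^{(1+\gamma)/2}\lambda\to\infty$. Then (3.1) has a $\sqrt n$-consistent solution, in the sense of Theorem 1. For every such solution $\hat\beta$:*

*(i) $\Pr(\{j:\hat\beta_j\neq0\}=A_0)\to1$;*

*(ii) $\sqrt n(\hat\beta_{A_0}-\beta_{0,A_0})$ has the same centered normal limit as when (2.3) is solved with $A_0$ known.*

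## 4 Counterexamples

Take $p=2$, $r=1$ and $\beta_0=(1,0)^\top$. The clusters are identically distributed, and the errors are independent $N(0,1)$ variables, independent of the covariates. Let

$$X_a=(U_a,T_a)^\top,\qquad T_a=\eta_a(1-U_a^2),\qquad U_a\sim\mathrm{Unif}[-1,1],\qquad|\eta_a|\le1,$$

and put $\psi(t)=E(T_a\mid U_a=t)$. Unless stated otherwise, $m_i=1$, $R_i=1$ and $K(z)=\frac34(1-z^2)_+$. Each example satisfies C1–C7 and two of C8–C10.

**Example 1 (without C8).** Let $m_i=2$, with $U_{i1},U_{i2}$ independent, $\eta_{i1}=U_{i2}$ and $\eta_{i2}=U_{i1}$. Take $g(t)=e^t$, $h=n^{-1/5}$ and $R_i^{-1}=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. There is no $\sqrt n$-consistent solution. Lin and Carroll (2001) found the analogous bias in partially linear models.

**Example 2 (without C10, rough conditional mean).** For $h=n^{-1/7}$, there are $\psi\in C^1$ and $g\in C^2$ for which there is no $\sqrt n$-consistent solution.

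**Example 3 (without C10, heavy-tailed kernel).** Let $\eta_a\sim\mathrm{Unif}[0,1]$ be independent of $U_a$. Take $g(t)=3t+t^2$, $h=n^{-1/7}$ and $K(z)\propto(1+|z|)^{-25/8}$. There is no $\sqrt n$-consistent solution.

**Example 4 (without C9).** Let $\eta_a\sim\mathrm{Unif}[-1,1]$ be independent of $U_a$, with $g(t)=t$ and $h=n^{-1/5}$. For some continuous compactly supported kernel and some $\sqrt n$-consistent $\tilde\beta$, equation (2.3) has a solution with $|\theta|\le1/n$, with probability tending to one along a subsequence. This solution does not have the stated normal limit. The example does not exclude that another solution has it.

## Appendix

The conditions of LWL are as follows.

- **C1.** The covariates lie in a compact set, whose image $\mathcal T$ under $x\mapsto x^\top\beta_0$ is a finite union of nondegenerate intervals. On $\mathcal T$, the density $f_a$ of $U_a$ is continuously differentiable, and $f_a$, $1/f_a$, $f_a'$ are bounded uniformly in $a$.
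- **C2.** The link $g$ is twice continuously differentiable, and $E(X_a\mid U_a=t)$ is Lipschitz in $t$.
- **C3.** $K$ is a bounded, continuous, symmetric density with a finite second moment.
- **C4.** $E(\varepsilon_a^4\mid X)$ is uniformly bounded.
- **C5.** $nh^3\to\infty$ and $nh^8\to0$.
- **C6.** The eigenvalues of all $R_i$ and $\Sigma_i$ lie in a fixed compact subset of $(0,\infty)$.
- **C7.** $V=\lim n^{-1}E(Z^\top PZ)$ and $\Omega=\lim n^{-1}E(Z^\top P\Sigma PZ)$ are positive definite.

We add the following.

- **C8.** For one function $\mu$, $E(X_{ij}\mid U_{i1},\dots,U_{im_i})=\mu(U_{ij})$ for all $i,j$.
- **C9.** $K$ is Lipschitz, and $K(z)+|K'(z)|\le H(|z|)$ almost everywhere, for a bounded nonincreasing $H$ with $\int_0^\infty z^2H(z)\,dz<\infty$.
- **C10.** Either (a) $nh^6\to0$, or (b) $\mu$ is twice continuously differentiable and $\int|z|^3K(z)\,dz<\infty$.

**Remark.** We read the error moments of LWL as conditional on the covariates, and spell out the uniformity and the shape of $\mathcal T$ in C1. Conditions C1 and C2 are needed only at $\beta_0$. For identically distributed covariate vectors, C8 holds if they are independent within clusters, or constant within clusters. Condition C9 covers the Gaussian kernel and all compactly supported Lipschitz kernels.

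### Two lemmas

Write $\beta=\beta_0+n^{-1/2}v$ and $\tilde\beta=\beta_0+n^{-1/2}\tilde v$. Treat $(v,\tilde v)$ as a free variable in a fixed closed ball $\Theta\subset\mathbb R^{2p}$ centered at $0$. Positive constants $c,C$ may depend on $\Theta$, and $n$ is large. For functions on $\Theta$, define

$$\|f\|=\sup|f|+\delta^{-1}\operatorname{Lip}(f),\qquad\delta=\frac1{\sqrt n\,h}\to0.$$

Then

$$\|f_1f_2\|\le\|f_1\|\,\|f_2\|,\qquad\sup|f-f(0)|\le C\delta\|f\|,\qquad\|n^{-1/2}v_j\|\le Ch.\tag{A.1}$$

Also, $\|1/f\|$ is bounded if $\|f\|$ is bounded and $f\ge c$.

Call an $N\times N$ matrix $L$ of functions *summable* if all row and column sums of $(\|L_{ab}\|)$ are $O(1)$. The matrices $P$ and $\Sigma$ are summable, as are products of summable matrices. Multiplication by a summable matrix increases the largest entry norm by at most a constant factor. By Cauchy–Schwarz, a summable matrix has bounded operator norm.

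Let $E_X$ denote expectation given $X$.

**Lemma 1.** *Let $F=\sum_aF_a\varepsilon_a+\sum_{a,b}F_{ab}\varepsilon_a\varepsilon_b$, where the coefficients are Lipschitz functions on $\Theta$ determined by $X$. Then*

$$E_X\sup_\Theta\Big|F-E_XF-\sum_aF_a(0)\varepsilon_a\Big|^2\le C\delta^2\sum_a\|F_a\|^2+C\sum_{a,b}\|F_{ab}\|^2.$$

*Proof.* Put $q=2p+2$ and $|f|_*^q=\int_\Theta(|f|^q+\sum_j|\partial_jf|^q)$. Since $q>\dim\Theta$, Morrey's inequality gives $\sup|f|\le C|f|_*$. Clearly $|f|_*\le C\|f\|$ and $|f-f(0)|_*\le C\delta\|f\|$.

For any $L^q$ norm, differentiation and Hölder's inequality give

$$\frac{d^2}{dt^2}|x+ty|_q^2\le2(q-1)|x+ty|_q^{2-q}\int(x+ty)^{q-2}y^2\le2(q-1)|y|_q^2.$$

(If $x+ty=0$ for some $t$, the final bound is immediate.) The first derivative at $t=0$ is linear in $y$. Since $|\cdot|_*$ is an $L^q$ norm of $(f,\nabla f)$, Taylor's formula and induction give

$$E\Big|\sum_iy_i\Big|_*^2\le(q-1)\sum_iE|y_i|_*^2\tag{A.2}$$

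for martingale differences $y_i$.

Condition on $X$ and reveal the clusters in order. Write $a\in i$ if $a$ belongs to cluster $i$, and $b\prec i$ if $b$ belongs to an earlier cluster. The function to be bounded has martingale differences

$$y_i=\sum_{a\in i}\varepsilon_a\Big\{F_a-F_a(0)+\sum_{b\prec i}(F_{ab}+F_{ba})\varepsilon_b\Big\}+\sum_{a,b\in i}F_{ab}(\varepsilon_a\varepsilon_b-\Sigma_{ab}).$$

Apply (A.2) to $\sum y_i$, and again to each sum over $b\prec i$, which is conditionally independent of $\varepsilon_a$. Bounded cluster sizes and C4 give the result. $\square$

**Lemma 2.** *On an event determined by $U=(U_a)$ whose probability tends to one, the following hold uniformly in $a,b$. We have $\|s_{la}\|\le C$ for $l\le2$, and $s_{0a}s_{2a}-s_{1a}^2\ge c$ on $\Theta$. Both $L=S$ and $L=hD$ are summable, and*

$$\|L_{ab}\|\le\frac C{nh},\qquad\sum_b\|L_{ab}\|\,|U_b-U_a|\le Ch,\qquad\sum_b\|L_{ab}\|(U_b-U_a)^2=o(h).$$

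*Proof.* Put $t_{ab}=(U_b-U_a)/h$ and $\bar f=n^{-1}\sum_bf_b$. For uniformly bounded functions $\kappa=\kappa_n$,

$$\max_a\Big|\frac1{nh}\sum_b\kappa(t_{ab})-\int\kappa(z)\bar f(U_a+hz)\,dz\Big|=o_p(1).\tag{A.3}$$

Indeed, condition on the cluster of $a$, which contributes $O(1/(nh))$ to each term. For the other clusters, Hoeffding's inequality bounds the probability of a deviation $\epsilon$ by $2\exp(-c\epsilon^2nh^2)$. Sum over $a$ and use $nh^2\ge n^{1/3}$.

Let $\bar H(z)=H((|z|-1)_+)$. By C9, $(1+|z|)^2\bar H$ is integrable, and by monotonicity $(1+|z|)^3\bar H$ is bounded. Since $z_{ab}=t_{ab}+\delta(X_b-X_a)^\top v$,

$$\|z_{ab}^lK(z_{ab})\|\le C(1+|t_{ab}|)^l\bar H(t_{ab}).$$

Thus (A.3) gives $\|s_{la}\|\le C$ for $l\le2$. By (A.1) and (A.3), $s_{0a}s_{2a}-s_{1a}^2$ is uniformly within $o_p(1)$ of

$$\frac12\iint(z-z')^2K(z)K(z')\bar f(U_a+hz)\bar f(U_a+hz')\,dz\,dz'.$$

This is bounded below, because $K$ is symmetric and $\bar f\ge c$ on an interval of fixed length on at least one side of $U_a$. Now (2.1) yields the symmetric bound

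$$\|L_{ab}\|\le C(nh)^{-1}(1+|t_{ab}|)\bar H(t_{ab}).$$

All claims but the last follow from (A.3) with $\kappa=(1+|z|)^2\bar H$. For the last, use $(U_b-U_a)^2\le Ch|t_{ab}|\min(h|t_{ab}|,1)$ and take $\kappa=(1+|z|)^2\bar H\min(h|z|,1)$. Its integral tends to zero by dominated convergence. $\square$

### Proof of Theorem 1

We work on the event of Lemma 2.

*Step 1: reduction to $\beta_0$.* Let $G=(g(U_a))$. The Taylor remainder

$$g_{ab}=g(U_b)-g(U_a)-g'(U_a)(U_b-U_a)$$

does not depend on $v$, and $|g_{ab}|\le C(U_b-U_a)^2$. Since $U_b-U_a=hz_{ab}-n^{-1/2}(X_b-X_a)^\top v$, (2.2) gives the identities

$$\begin{aligned}e&:=(I-S)G=\rho-n^{-1/2}\Gamma(I-S)Xv,\qquad\rho_a=-\sum_bS_{ab}g_{ab},\\ d_a&:=(DG)_a=g'(U_a)\{1-n^{-1/2}(DXv)_a\}+\sum_bD_{ab}g_{ab}.\end{aligned}\tag{A.4}$$

By Lemma 2 and (A.1), uniformly in $a$,

$$\|\rho_a\|=o(h),\qquad\|e_a\|\le Ch,\qquad\|d_a\|\le C,\qquad d_a(0)=g'(U_a)+o(1).$$

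Fix a column $x$ of $(I-S_{\tilde\beta})X$. Then $\|x_a\|\le C$, so $M=\operatorname{diag}(x)P$ is summable. The corresponding coordinate of $\Psi$ is the quadratic polynomial

$$(d+D\varepsilon)^\top M\{e+(I-S)\varepsilon\}.\tag{A.5}$$

Its quadratic coefficients form the matrix $D^\top M(I-S)$. Their norms are $O(1/(nh^2))$, with row sums $O(1/h)$, so the squared norms sum to $O(h^{-3})$.

Its linear coefficients form the vector $(I-S)^\top M^\top d+D^\top Me$, whose entries have bounded norm. At $0$ this vector equals $(I-S)^\top P\Gamma x$, up to $o(1)$ in each entry.

The bound in Lemma 1 is therefore $O(n\delta^2+h^{-3})=o(n)$. So, uniformly on $\Theta$, (A.5) equals its conditional mean, plus $x^\top\Gamma P(I-S)\varepsilon$ evaluated at $0$, plus $o_p(\sqrt n)$.

By (A.4), the conditional mean is

$$x^\top w-n^{-1/2}\{d^\top M\Gamma(I-S)X\}v,$$

where

$$w_a=d_a(P\rho)_a+\tau_a,\qquad\tau_a=\{P(I-S)\Sigma D^\top\}_{aa}.$$

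Here $\|\tau_a\|\le C/(nh^2)=o(h)$, so $\|w_a\|=o(h)$. By (A.1), $x^\top w$ differs from its value at $0$ by $o(nh\delta)=o(\sqrt n)$. Likewise, $d^\top M\Gamma(I-S)X$ differs from its value at $0$ by $O(n\delta)=o(n)$.

From now on, $S,D,s_{la},d,\rho,\tau,w$ denote values at $0$. With $\Lambda=\Gamma(I-S)X$, we have proved that, uniformly on $\Theta$,

$$\Psi=\Lambda^\top P(I-S)\varepsilon-n^{-1/2}\Lambda^\top P\Lambda v+\{(I-S)X\}^\top w+o_p(\sqrt n).\tag{A.6}$$

*Step 2: centering.* Write $X=\boldsymbol\mu+\xi$, where $\boldsymbol\mu$ has rows $\mu(U_a)^\top$. Given $U$, the cluster blocks of $\xi$ are independent, bounded and, by C8, centered. Hence

$$E(|L\xi|^2\mid U)\le C|L|^2$$

for every matrix $L$ determined by $U$. We use this for $L=S$, $S^\top P\Gamma$ and $w^\top(I-S)$. Each has $|L|^2=o(n)$, because $|S|^2\le C/h$ and $w_a=o(h)$.

Since $\mu$ is Lipschitz, Lemma 2 shows that the entries of $(I-S)\boldsymbol\mu$ are $O(h)$. It follows that

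$$|\Lambda-\Gamma\xi|+|(I-S)^\top P\Lambda-P\Gamma\xi|+|w^\top(I-S)\xi|=o_p(\sqrt n).$$

Also $E_X|L\varepsilon|^2\le C|L|^2$ for every $L$ determined by $X$. So (A.6) becomes

$$\Psi=\xi^\top\Gamma P\varepsilon-n^{-1/2}\xi^\top\Gamma P\Gamma\xi\,v+B_n+o_p(\sqrt n),\qquad B_n=\{(I-S)\boldsymbol\mu\}^\top w.\tag{A.7}$$

*Step 3: the bias.* By (2.1),

$$k_a:=\sum_b|S_{ab}|(U_b-U_a)^2\le Ch^2(1+|s_{1a}|\bar s_a),\qquad\bar s_a=\frac1{nh}\sum_b|t_{ab}|^3K(t_{ab}).$$

Moreover $\sum_a|w_a|\le C(\sum_ak_a+h^{-2})$.

Under C10(b), (A.3) gives $\max_a\bar s_a=O_p(1)$, so $\max_ak_a=O_p(h^2)$. By Taylor's formula and (2.2), row $a$ of $(I-S)\boldsymbol\mu$ is $O(k_a)$. Hence $B_n=O_p(nh^4+1)=o_p(\sqrt n)$.

Under C10(a), use $\bar s_a\le Cs_{2a}/h\le C/h$. Given the cluster of $a$, the variance of $s_{1a}$ is $O(\delta^2)$. Since $\int zK=0$ and $\bar f$ has uniformly bounded total variation on $\mathbb R$,

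$$E|s_{1a}|\le C\delta+C\iint|z|K(z)\,|\bar f(t+hz)-\bar f(t)|\,dt\,dz\le C(\delta+h).$$

Thus $\sum_ak_a=O_p(nh^2+\sqrt n)$, and $B_n=O_p(nh^3+h\sqrt n+h^{-1})=o_p(\sqrt n)$.

*Step 4: the solution.* By Chebyshev's inequality, $n^{-1}Z^\top PZ\to V$ in probability. By Lyapunov's theorem, $W_n=n^{-1/2}Z^\top P\varepsilon\xrightarrow{d}N(0,\Omega)$.

For $\theta=\theta_0+n^{-1/2}u$ with $u$ bounded, we have $v=Ju+O(n^{-1/2})$ and $J_\theta=J+O(n^{-1/2})$. Since (A.7) is uniform on every $\Theta$, we may substitute the random value $\tilde v=O_p(1)$. For every $C$, this gives

$$\sup_{|u|\le C}\big|n^{-1/2}Q(\theta_0+n^{-1/2}u,\tilde\beta)-W_n+Vu\big|=o_p(1).\tag{A.8}$$

With probability tending to one, the map $u\mapsto u+V^{-1}n^{-1/2}Q$ is therefore continuous on $\{|u|\le C\}$ and stays within distance $1$ of $V^{-1}W_n$. If $|V^{-1}W_n|\le C-1$, it maps this ball into itself. Brouwer's theorem then gives a fixed point, which solves (2.3). Since $W_n$ is tight, existence follows.

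By (A.8), every solution with $u=O_p(1)$ satisfies $u=V^{-1}W_n+o_p(1)$. As $v=Ju+o_p(1)$, the theorem is proved. $\square$

### Proof of Theorem 2

The thresholds are handled as in Ueki (2009) and LWL. For $j\notin A_0$, we have $|\tilde\beta_j|^{1+\gamma}/\lambda=o_p(1)$. So, with probability tending to one, $\Delta_j=1$ and the $j$th equation reads $\theta_j=0$.

For $j\in A=A_0\setminus\{r\}$, we have $\Delta_j=O_p(\lambda)$, and the equation reads $Q_j+\Delta_j\theta_j/(1-\Delta_j)=0$. The added term is continuous and uniformly $o_p(1)$. Step 4, restricted to the coordinates in $A$, gives existence and

$$\sqrt n(\hat\theta_A-\theta_{0,A})=(V_{AA})^{-1}W_{n,A}+o_p(1).$$

Consistency keeps the coordinates in $A_0$ nonzero, which proves (i). With $A_0$ known, the equations are $Q_j=0$ for $j\in A$, with the other coordinates of $\theta$ set to zero. Step 4 gives the same representation for them, which proves (ii). $\square$

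### Proofs for Examples 1–4

For fixed $\eta$ and $\beta$ near $\beta_0$, the map $t\mapsto\beta_1t+\beta_2\eta(1-t^2)$ is a smooth diffeomorphism of $[-1,1]$ onto $[-\beta_1,\beta_1]$. In each example, the density of $U_a$ given $\eta_a$ is positive and $C^1$. Hence C1 and C2 hold even in a neighborhood of $\beta_0$. Condition C7 holds because $g'>0$ and $\operatorname{Var}(T_a\mid U_a)>0$ almost surely.

In Examples 1–3, C9 holds and $\sum_a|\tau_a|=O(h^{-2})=o(\sqrt n)$. So (A.6) gives, uniformly on every $\Theta$,

$$Q=B_n^*+O_p(\sqrt n),\qquad B_n^*=\sum_a\{(I-S)T\}_a\,d_a(P\rho)_a.$$

It suffices to show that $|B_n^*|/\sqrt n\to\infty$ in probability along a subsequence. When $m_i=1$, Step 2 lets us replace $T$ by $\psi(U)$ in $B_n^*$, and we do so.

We also use (A.3) with a bounded factor $y_b$ determined by the cluster of $b$. The same proof applies, with $f_b$ multiplied by $E(y_b\mid U_b=\cdot)$.

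*Example 1.* Here $\psi=0$, so (A.3) gives $\max_a|(ST)_a|=o_p(1)$. It also gives $\rho_a=-h^2e^{U_a}/10+o_p(h^2)$ uniformly for $|U_a|\le1-h$. Elsewhere $\rho_a=O(h^2)$. By the law of large numbers,

$$\frac{B_n^*}{nh^2}\xrightarrow{p}-\frac15E\{(1-U_a^2)e^{U_a}\}\,E(U_ae^{U_a})\ne0,$$

and $nh^2=n^{3/5}$.

*Example 2.* Choose nonzero smooth functions $\zeta_j$ with disjoint compact supports in $(-\frac12,\frac12)$ and $|\zeta_j|,|\zeta_j'|,|\zeta_j''|\le8^{-j}$. For $h_j=n_j^{-1/7}$ with $h_{j+1}\le h_j^2$, set

$$\phi_j(t)=\zeta_j(t)\cos(t/h_j),\qquad\psi=\sum_{j\ge1}h_j\phi_j,\qquad g(t)=t+\sum_{j\ge1}h_j^2\phi_j(t).$$

Then $\psi\in C^1$, $g\in C^2$ and $g'\ge5/7$. Take $\eta_a=\pm1$ with conditional mean $\psi(U_a)/(1-U_a^2)$.

At $n=n_j$, expand $B_n^*$ over pairs $(\phi_k,\phi_l)$. The pairs with $\max(k,l)>j$ or $k=l<j$ contribute $O(nh^4)$, with a constant depending only on $n_1,\dots,n_{j-1}$. The pairs with $k\ne l$ and $k,l\le j$ vanish for small $h$, since the supports are disjoint. For the remaining pair, (A.3) gives, uniformly in $a$,

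$$\{(I-S)\phi_j(U)\}_a=\Big(1-\int K(z)\cos z\,dz\Big)\phi_j(U_a)+o_p(1).$$

So $B_n^*\ge c_jnh^3=c_jn^{4/7}$ with probability tending to one as $n_j\to\infty$, uniformly in the later choices. Here $c_j>0$ does not depend on $n_j$. Choose the $n_j$ successively so that $\Pr(B^*_{n_j}\ge j\sqrt{n_j})\ge1-1/j$.

*Example 3.* Here $\psi(t)=(1-t^2)/2$, so $(I-S)\psi(U)=-\rho/2$. Thus

$$B_n^*=-\frac12\sum_ad_a\rho_a^2,\qquad\rho_a=h^2\,\frac{s_{1a}s_{3a}-s_{2a}^2}{s_{0a}s_{2a}-s_{1a}^2}.$$

The following bounds hold with probability tending to one. All $d_a\ge1/2$, and at least $nh/3$ observations have $U_a\le-1+h$. For these, $s_{1a}\ge c$ by (A.3). Also $s_{3a}\ge ch^{-7/8}$, since the terms with $U_b\ge0$ contribute this much and the negative terms total $O(1)$. Therefore $|B_n^*|\ge c\,nh\cdot h^{9/4}=cn^{15/28}$.

*Example 4.* Let $K_0$ be a symmetric Lipschitz density supported on $[-1,1]$, and let $0<\alpha<1$. For each choice of sign, put $\sigma_a=\operatorname{sign}(\eta_a\pm\varepsilon_a)$. Let $Q_\pm$ be the value of $Q$ at $\beta=\tilde\beta=\beta_0$ when $Y$ is smoothed with kernel weights $K_0(t_{ab})$ and $X$ with kernel weights $K_0(t_{ab})(1+\alpha\sigma_a\sigma_b)$.

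By (A.3), the fitted value of $T_a$ is $\alpha\sigma_a(1-U_a^2)E(\eta_a\sigma_a)+o_p(1)$, uniformly in $a$. Since $|S\varepsilon|+|D\varepsilon|=o_p(\sqrt n)$,

$$Q_\pm/n\xrightarrow{p}-\tfrac23\alpha\,E(\eta_a\sigma_a)E(\varepsilon_a\sigma_a).$$

Fix $n$ so large that $Q_+<0<Q_-$ with probability close to one.

Now take $K(z)\propto K_0(z)(1+\alpha\cos\nu z)$. At $\theta=hs/\nu$, the phases are

$$\nu X_a^\top\beta/h=\nu U_a/h+sT_a+O(s^2/\nu).$$

Almost surely the $T_a$ are rationally independent, so by Kronecker's theorem $\{sT:s\in\mathbb R\}$ is dense modulo $2\pi$. As $\nu\to\infty$, we can therefore find $\theta_*\to0$ at which all phases tend to $0$, and $\theta_\pm\to0$ at which they tend to $\pi(1-\sigma_a)/2$, modulo $2\pi$. At these points $\cos\nu z_{ab}$ tends to $1$ and to $\sigma_a\sigma_b$, respectively. Hence $Q(\theta_*,\beta(\theta_\pm))\to Q_\pm$. For large $\nu$, with probability close to one,

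$$|\theta_*|,|\theta_\pm|\le1/n,\qquad Q(\theta_*,\beta(\theta_+))<0<Q(\theta_*,\beta(\theta_-)).\tag{A.9}$$

This probability remains close to one if $K$ is multiplied by any function sufficiently close to $1$ uniformly. Repeat the construction with $K$ in place of $K_0$, a sufficiently smaller $\alpha$ and a larger $n$. The kernels converge uniformly to one satisfying C3, for which (A.9) has probability tending to one along a subsequence.

All these kernels are comparable to the first, so the denominators in (2.1) stay positive. The intermediate value theorem gives $|\tilde\theta|\le1/n$ with $Q(\theta_*,\beta(\tilde\theta))=0$. Take $\tilde\beta=\beta(\tilde\theta)$ on this event, and $\tilde\beta=\beta_0$ otherwise. $\square$

## References

Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *Ann. Math. Statist.* 29, 813–828.

Chen, J., Li, D., Liang, H. and Wang, S. (2015). Semiparametric GEE analysis in partially linear single-index models for longitudinal data. *Ann. Statist.* 43, 1682–1715.

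Lai, P., Wang, Q. and Lian, H. (2012). Bias-corrected GEE estimation and smooth-threshold GEE variable selection for single-index models with clustered data. *J. Multivariate Anal.* 105, 422–432. Statements here refer to the version arXiv:1108.1260.

Li, G., Lai, P. and Lian, H. (2015). Variable selection and estimation for partially linear single-index models with longitudinal data. *Stat. Comput.* 25, 579–593.

Li, G., Zhu, L., Xue, L. and Feng, S. (2010). Empirical likelihood inference in partially linear single-index models for longitudinal data. *J. Multivariate Anal.* 101, 718–732.

Lin, X. and Carroll, R. J. (2001). Semiparametric regression for clustered data using generalized estimating equations. *J. Amer. Statist. Assoc.* 96, 1045–1056.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Speckman, P. (1988). Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. B* 50, 413–436.

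Ueki, M. (2009). A note on automatic variable selection using smooth-threshold estimating equations. *Biometrika* 96, 1005–1011.

Wang, J.-L., Xue, L., Zhu, L. and Chong, Y. S. (2010). Estimation for a partial-linear single-index model. *Ann. Statist.* 38, 246–274.

Zhu, L. and Xue, L. (2006). Empirical likelihood confidence regions in a partially linear single-index model. *J. Roy. Statist. Soc. B* 68, 549–570.

Zinn, J. (1977). A note on the central limit theorem in Banach spaces. *Ann. Probab.* 5, 283–286.
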